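# Linear Consensus Over Noisy Links With Bounded Transmit Power: A Sharp Speed Limit for *Ad Hoc* Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A consensus iteration should converge geometrically to the exact average when links are ideal, and keep its error and transmit power bounded when they add white noise. We determine how fast such an iteration can be. We consider bounded-degree networks and deterministic linear algorithms whose coefficients depend only on a neighborhood of fixed radius. Memory and time variation are unrestricted, and the average power and error per sensor must be bounded uniformly over networks. Let $\lambda$ denote the spectral gap. Up to a constant factor, a nondecreasing convergence exponent $\psi(\lambda)$ is attainable if and only if $\int_0^1\psi(\lambda)\lambda^{-2}d\lambda<\infty$. Thus the accelerated exponent $\sqrt\lambda$ is impossible, and so is the exponent $\lambda$ of plain averaging, whereas $\lambda/\ln^{1+\delta}(e/\lambda)$ is attainable for every $\delta>0$. The best time-invariant exponent has order $\lambda^2$, and no time-invariant algorithm with a finite-dimensional state meets the requirements. Our algorithms split the consensus integrator into fractional factors separated by message exchanges. The same device computes maximum likelihood estimators at a geometric rate, with network-dependent bounds on error and power, when the negative log-likelihoods are convex and smooth and their sum grows quadratically.**

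***Index Terms*—Consensus, distributed estimation, fractional integration, fundamental limits, noisy links, wireless sensor networks (WSNs).**

## I. Introduction

Sensors in an *ad hoc* wireless sensor network (WSN) know their immediate surroundings and little else. To agree on a global estimate they must iterate, and every iteration adds receiver noise. Three things are then asked of an algorithm: i) exact and geometric convergence when the links are ideal; ii) bounded error when they are noisy; and iii) bounded transmit power. Without the third requirement the second says little, since additive noise can be made negligible by transmitting more loudly.

Consensus averaging with constant weights meets i), but under noise the network average performs a random walk [23]. Diminishing weights remove the random walk at the expense of geometric convergence [12], [16]; see [5] for a recent survey. Schizas, Ribeiro, and Giannakis [20] reconciled i) with ii) through the alternating-direction method of multipliers, and studied the tradeoff between speed and steady-state error. Related noise-resilient schemes appear in [6] and [22]. Requirement iii), however, is not met in [20]. Its provably robust estimator encodes the estimate in successive differences of a state, so the transmitted values grow without bound.

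With ideal links, Chebyshev filtering improves the convergence exponent from the spectral gap $\lambda$ to $\sqrt\lambda$ [19]. Acceleration is known to amplify gradient noise in momentum methods [13], and local feedback is known to have limited ability to reject disturbances on lattices [3]. These results concern particular families of recursions. Digital coding can emulate ideal links [17], but it leaves the analog framework. To our knowledge, it has been unknown whether a locally designed linear iteration can meet i)–iii) at all, and if so at what speed.

Here we answer both questions, for deterministic linear algorithms with locally determined coefficients on bounded-degree networks. When the bounds in ii) and iii) are uniform over networks, a nondecreasing exponent $\psi(\lambda)$ is attainable up to a constant factor exactly when $\int_0^1\psi(\lambda)\lambda^{-2}d\lambda$ is finite. The converse allows unlimited memory, time variation, and bandwidth. It excludes acceleration, and it narrowly excludes even the speed of plain averaging. We also settle the time-invariant case, and show that the growth seen in [20] cannot be repaired by any time-invariant design of finite order in this class.

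The algorithms use the fact that integrating white noise to a fractional order below $1/2$ gives bounded variance [10]. Fractional consensus dynamics were studied in [4], and square roots of the summation operator are used for private counting in [7]. We place several fractional factors in one loop, with a message exchange between every two. The data then see a full integrator, while the noise components that feedback cannot correct see only one factor.

Section II states the problem and the main theorem. Section III constructs the algorithms, and Section IV gives the converses. Section V treats maximum likelihood estimation (MLE) and best linear unbiased estimation (BLUE). Section VI concludes the paper.

## II. Preliminaries and Problem Statement

Fix an integer $\Delta\ge3$. A *network* is a connected simple graph with $J\ge2$ sensors and degrees at most $\Delta$. Let $\mathbf L$ be its Laplacian divided by $2\Delta$, so that $\mathbf 0\preceq\mathbf L\preceq\mathbf I$. The *gap* is the second smallest eigenvalue of $\mathbf L$.

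Sensor $j$ holds $x_j\in\mathbb R$, and all sensors seek the average $\bar x$. This is both the MLE and the BLUE of a constant observed in white Gaussian noise. In slot $k=0,1,\ldots$, sensor $j$ sends a finite vector $\mathbf t_j^i(k)$ to each neighbor $i$, which receives

$$\mathbf r_i^j(k)=\mathbf t_j^i(k)+\boldsymbol\eta_i^j(k).\tag{1}$$

The scalar noise samples are zero-mean and uncorrelated, with variance $\sigma^2$. Unless stated otherwise, an *algorithm* satisfies the following assumptions.

**(a1)** Every scalar sent by sensor $j$ in slot $k$, and its estimate $s_j(k)$, is a linear combination of $x_j$ and the scalars it received before slot $k$. The coefficients are deterministic and may vary with $k$.

**(a2)** For some fixed $r$, the coefficients and message lengths of a sensor are determined by its $r$-hop neighborhood.

In (a2), the neighborhood may carry labels such as port numbers, link weights, or the bridge flags of [20]. Labels must be constrained only locally. That is, every network has an admissible labeling, and a labeling is admissible whenever each of its $r$-hop neighborhoods occurs in some admissibly labeled network. Guarantees are required for all admissible labelings.

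*Definition 1:* An algorithm has *budget* $P$ if, on every network and for all $\mathbf x$, $\sigma$, and $k$,

$$E\sum_{j,i}\|\mathbf t_j^i(k)\|^2+E\|\mathbf s(k)\|^2\le P\left(\|\mathbf x\|^2+J\sigma^2\right).\tag{2}$$

By linearity, a finite budget means that the average power and mean-square error per sensor are bounded at any fixed signal and noise levels.

*Definition 2:* Let $\psi:(0,1]\to[0,\infty)$ be nondecreasing. An algorithm has *exponent* $\psi$ if for each $\lambda$ there is a finite $C(\lambda)$ such that, with ideal links, on every network with gap at least $\lambda$,

$$\|\mathbf s(k)-\bar x\mathbf 1\|\le C(\lambda)e^{-\psi(\lambda)k}\|\mathbf x\|\quad\text{for all }\mathbf x,k.\tag{3}$$

With noisy links, (3) describes the convergence of $E[\mathbf s(k)]$.

*Definition 3:* An algorithm is *time-invariant* if its message lengths, and the coefficients it applies to received scalars, are unchanged by a shift of one iteration. An iteration is a fixed number of slots. The algorithm has *finite order* if, in addition, each sensor realizes it by a fixed linear recursion with a finite-dimensional state.

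The linear algorithms of [6], [20], [22], and [23] have finite order. Our main result is the following.

***Theorem 1:*** *Assume (a1) and (a2), and let $\psi$ be positive and nondecreasing. Call $\psi$ attainable if some algorithm with a finite budget has exponent $c\psi$ for some $c>0$. Then:*

*(a) $\psi$ is attainable if and only if*

$$\int_0^1\frac{\psi(\lambda)}{\lambda^2}\,d\lambda<\infty;\tag{4}$$

*(b) $\psi$ is attainable by a time-invariant algorithm if and only if $\psi(\lambda)=O(\lambda^2)$;*

*(c) $\psi$ is not attainable by any algorithm of finite order.*

*Proof:* Part (a) follows from Proposition 2 with $Q=1$ and Proposition 3. Parts (b) and (c) follow from Propositions 1 and 4. □

*Remark 1:* The assumptions exclude digital coding, randomized coefficients, and global set-up phases that build a spanning tree or count the sensors. The converses make no claim about such schemes.

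## III. Consensus With a Split Integrator

### A. The Basic Loop

Let $z$ denote a delay of one iteration, and let $\mathcal K$ be the causal filter with transfer function

$$K(z)=(1-z)^{-1/4}=\sum_{n\ge0}\beta_nz^n,\qquad\beta_0=1,\quad\beta_n=\Big(1-\frac3{4n}\Big)\beta_{n-1}.\tag{5}$$

Then $\mathcal K^4$ is the running sum, while $\sum_n\beta_n^2<\infty$.

Take a $d\times J$ matrix $\mathbf A$ with $d\ge J$ and $\|\mathbf A\|\le1$. Set $\mathbf A_1=\mathbf A_3=\mathbf A$ and $\mathbf A_2=\mathbf A_4=\mathbf A^T$. Consider the cascade

$$\mathbf u_i=\mathcal K\left(\mathbf A_i\mathbf u_{i-1}+\boldsymbol\xi_i\right),\qquad i=1,\ldots,4,\tag{6}$$

where $\boldsymbol\xi_i$ is the noise incurred in applying $\mathbf A_i$. Close the loop by

$$\mathbf u_0(0)=\mathbf x,\qquad\mathbf u_0(n+1)=\mathbf x-\mathbf u_4(n).\tag{7}$$

*Lemma 1:* *Suppose that the vectors $\boldsymbol\xi_i(n)$ are zero-mean, uncorrelated with each other and with $\mathbf x$, and have covariance at most $\nu^2\mathbf I$. For an absolute constant $C_0$:*

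*(a) without the $\boldsymbol\xi_i$, $\mathbf u_0(n)=[\mathbf I-(\mathbf A^T\mathbf A)^2]^n\mathbf x$;*

*(b) $E\|\mathbf u_i(n)\|^2\le E\|\mathbf x\|^2+C_0d\nu^2$ for $0\le i\le4$ and all $n$;*

*(c) the $\boldsymbol\xi_i$ contribute total variance at most $C_0d\nu^2M^{-1/2}$ to the average of any $M$ consecutive values of $\mathbf u_0$.*

*Proof:* See Appendix A.

These bounds do not depend on the singular values of $\mathbf A$. In particular, they hold on its null space, where an ordinary integrator would accumulate a random walk.

### B. A Time-Invariant Algorithm

Give each sensor $2\Delta$ registers, one for each of its links and the rest idle. Let $\mathbf V$ be the $2\Delta J\times J$ isometry that copies $u_j/\sqrt{2\Delta}$ into every register of sensor $j$. Let $\mathbf S$ swap the two registers of each link and fix the idle ones. Then $\mathbf V^T\mathbf S\mathbf V=\mathbf I-\mathbf L$. Applying $\mathbf S$ takes one slot, while $\mathbf V$ and $\mathbf V^T$ need no communication.

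---

**Algorithm 1: Split-Integrator Consensus**

Set $\mathbf A=(\mathbf I-\mathbf S)\mathbf V/2$ and $\mathbf u_0(0)=\mathbf x$.

**for** $n=0,1,\ldots$ **do**

- For $i=1,\ldots,4$: use one slot to apply $\mathbf A_i$ to $\mathbf u_{i-1}(n)$, and form $\mathbf u_i(n)$ by (6).
- Form $\mathbf u_0(n+1)$ by (7), and adopt it as the estimate.

**end for**

---

*Proposition 1:* *Algorithm 1 is time-invariant, has exponent $\lambda^2/16$, and has a budget depending only on $\Delta$.*

*Proof:* We have $\mathbf A^T\mathbf A=\mathbf L/2$, and an iteration takes four slots. The energy sent in a slot is at most the squared norm of the corresponding $\mathbf u_i(n)$. Apply Lemma 1 with $\nu=\sigma$ and $d=2\Delta J$. □

### C. A Multiscale Algorithm

To go faster, we replace $\mathbf A$ by a matrix that is bounded below on slow modes and can be applied with little noise. We use the orthogonal matrix $\mathbf U=(2\mathbf V\mathbf V^T-\mathbf I)\mathbf S$, which is Szegedy's walk operator [21], and define

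$$\boldsymbol\Phi_N=\frac12\Big(\mathbf I-\frac1N\sum_{n=0}^{N-1}\mathbf V^T\mathbf U^n\mathbf V\Big).\tag{8}$$

The sensors apply $\boldsymbol\Phi_N$ through $N-1$ successive multiplications by $\mathbf U$. Each transmission is repeated $R$ times, and the receiver averages the copies.

*Lemma 2:* *The matrix $\boldsymbol\Phi_N$ is a polynomial in $\mathbf L$, with $\mathbf 0\preceq\boldsymbol\Phi_N\preceq\mathbf I$ and $\boldsymbol\Phi_N\mathbf 1=\mathbf 0$. It is at least $1/4$ on every eigenspace of $\mathbf L$ with eigenvalue at least $8/N^2$.*

*On input $\mathbf u$, the procedure takes at most $NR$ slots and returns $\boldsymbol\Phi_N\mathbf u+\boldsymbol\xi$. Here $\boldsymbol\xi$ is linear in the noise of those slots and has covariance at most $(N/R)\sigma^2\mathbf I$. The expected energy sent per slot is at most $E\|\mathbf u\|^2+2\Delta J(N/R)\sigma^2$.*

*Proof:* See Appendix B.

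Since the gap is unknown, the algorithm divides its time among scales. Given $\psi$ and a power level $Q\ge1$, define for $l\ge2$

$$N_l=2^l,\quad R_l=\lceil2^l/Q\rceil,\quad\psi_l=\psi\big(\min\{1,32\cdot4^{-l}\}\big),\quad\tilde\psi_l=\sum_{m\ge l}2^{(m-l)/2}\psi_m.\tag{9}$$

---

**Algorithm 2: Multiscale Consensus**

Take $\mathbf x$ as the initial estimate.

**for** successive epochs of $T=1,2,4,\ldots$ slots **do**

- Set $\mathbf y=\mathbf x$ and $M_l=\lfloor1024\,\tilde\psi_lT\rfloor$.
- For each $l$ with $M_l\ge1$, in turn: run $2M_l$ iterations of (6)–(7) with input $\mathbf y$, matrix $\mathbf A=\boldsymbol\Phi_{N_l}$, and $R_l$ repetitions. Replace $\mathbf y$ by the average of $\mathbf u_0(M_l),\ldots,\mathbf u_0(2M_l-1)$.
- At the end of the epoch, adopt $\mathbf y$ as the estimate.

**end for**

---

*Proposition 2:* *There are constants $c_1,C_1>0$, depending only on $\Delta$, with the following property. If $\psi\ge0$ is nondecreasing and*

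$$\psi(1)+\int_0^1\psi(\lambda)\Big(\frac1{Q\lambda^2}+\frac1{\lambda^{3/2}}\Big)d\lambda\le c_1,\tag{10}$$

*then Algorithm 2 has budget $C_1Q$ and exponent $\psi$, with $C(\lambda)=2$. It sends at most one scalar per directed link and slot.*

*Proof:* See Appendix C.

*Remark 2:* The term $\lambda^{-3/2}$ in (10) is unrelated to noise. It corresponds to the integral that governs fast decreasing polynomials [11]. The noise term dominates it for $\lambda\le Q^{-2}$.

## IV. The Speed Limit

### A. General Algorithms

The next result shows that the noise term in (10) is unavoidable, including its dependence on power.

*Proposition 3:* *There are constants $\lambda_0,C_2>0$, depending only on $\Delta$ and $r$, such that every algorithm satisfying (a1) and (a2), with budget $P$ and exponent $\psi$, obeys*

$$\int_0^{\lambda_0}\frac{\psi(\lambda)}{\lambda^2}\,d\lambda\le C_2P.\tag{11}$$

*Proof:* See Appendix D.

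The proof associates an entire function $h_k(\theta)$ with the first $k$ slots of the algorithm. It tends to one at $\theta=0$. For real $\theta\ne0$, it measures the error on networks whose gap is at least of order $\theta^2$. Fast decay on the real axis forces fast growth nearby in the complex plane.

Growth at radius $|\theta|$ requires the map from received noise to transmitted signals to have many singular values of order $1/|\theta|$. The transmit energy bounds the sum of their squares, so all scales draw on one budget.

Tuning the algorithm to a known lower bound on the gap does not restore acceleration.

*Corollary 1:* *Let $\lambda_*\le\lambda_0/2$. If an algorithm with budget $P$ satisfies (3) with exponent $\psi_*$ on all networks with gap at least $\lambda_*$, then $\psi_*\le2C_2P\lambda_*$. Conversely, $\psi_*=(c_1/4)\min\{Q\lambda_*,\sqrt{\lambda_*}\}$ is achieved with budget $C_1Q$.*

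*Proof:* Apply Propositions 2 and 3 to the function equal to $\psi_*$ on $[\lambda_*,1]$ and zero elsewhere. □

Thus an exponent of order $\sqrt{\lambda_*}$ requires, and is achieved with, a budget of order $1/\sqrt{\lambda_*}$.

*Remark 3:* Proposition 3 extends to deterministic nonlinear local updates that are differentiable at the origin, provided that (2), with Gaussian noise, and (3) hold for all small $\mathbf x$ and $\sigma$. Indeed, (2) forces all signals to vanish at the origin. Scale data and noise by $\epsilon$, and let $\epsilon\to0$ with $k$ fixed. By the chain rule and Fatou's lemma, the linearized algorithm also satisfies (2) and (3).

### B. Time-Invariant Algorithms

For time-invariant algorithms, rings already exhibit the obstruction, and no uniform budget is needed.

*Proposition 4:* *Consider a time-invariant algorithm that converges to $\bar x$ on every ring with ideal links. Suppose that on one ring with more than $2r+1$ sensors, for $\mathbf x=\mathbf 1$ and some $\sigma>0$, the left side of (2) is bounded in $k$. Then:*

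*(a) the algorithm does not have finite order;*

*(b) if it has a positive exponent $\psi$, then $\psi(\lambda)=O(\lambda^2)$.*

*Proof:* See Appendix E.

Part (a) says that on every sufficiently long ring, an exact algorithm of finite order keeps its error bounded only by letting its transmit power diverge. The unbounded memory of (5) is therefore necessary for a time-invariant solution.

## V. Distributed MLE and BLUE

We now turn to the vector estimation problem of [20]. Sensor $j$ knows only its negative log-likelihood $f_j:\mathbb R^p\to\mathbb R$, and the sensors seek the minimizer $\hat{\mathbf s}$ of $F=\sum_jf_j$. We assume the following.

**(a3)** Each $f_j$ is convex and has an $\ell$-Lipschitz gradient.

**(a4)** For some $\mu>0$ and all $\mathbf s$, $F(\mathbf s)\ge F(\hat{\mathbf s})+\mu\|\mathbf s-\hat{\mathbf s}\|^2$.

No sensor needs to identify the parameter on its own. The BLUE corresponds to $f_j(\mathbf s)=\frac12\|\boldsymbol\Sigma_j^{-1/2}(\mathbf x_j-\mathbf H_j\mathbf s)\|^2$, for which (a4) says that the stacked $\mathbf H_j$ have full column rank.

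Let $\mathbf u_0$ stack the local estimates, and let $f(\mathbf u_0)=\sum_jf_j(\mathbf u_{0,j})$. Run (6) on each of the $p$ coordinates, with $\mathbf A$ as in Algorithm 1. Replace (7) by

$$\mathbf u_0(n+1)=\mathbf u_0(n)-\alpha\Big[\nabla f(\mathbf u_0(n))+2\mathbf V^T\big(\mathbf A\mathbf u_0(n)+\boldsymbol\xi_1(n)\big)+\mathbf u_4(n)\Big].\tag{12}$$

The middle term is a noisy version of $\mathbf L\mathbf u_0(n)$, available from the first exchange. The vector $\mathbf u_4$ acts as the Lagrange multiplier. Each iteration sends $4p$ scalars per directed link.

*Proposition 5:* *Assume (a3), (a4), and $0<\alpha\le1/(2\ell+2)$, and put $\mathbf s^*=\mathbf 1\otimes\hat{\mathbf s}$. On each network there are $\varrho<1$ and $C<\infty$ such that, for any deterministic $\mathbf u_0(0)$,*

$$E\|\mathbf u_0(n)-\mathbf s^*\|^2\le C\varrho^{2n}\left(\|\mathbf u_0(0)-\mathbf s^*\|^2+\|\nabla f(\mathbf s^*)\|^2\right)+C\sigma^2.\tag{13}$$

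*The expected transmit power is bounded in $n$. For the BLUE, $E[\mathbf u_0(n)]$ converges geometrically to $\mathbf s^*$.*

*Proof:* See Appendix F.

*Remark 4:* We do not claim that the rate in (13) is optimal. With $O(p^2)$ scalars per message, the BLUE can be computed at the speed of Proposition 2. As in [24], average $\mathbf Q_j=\mathbf H_j^T\boldsymbol\Sigma_j^{-1}\mathbf H_j$ and $\mathbf q_j=\mathbf H_j^T\boldsymbol\Sigma_j^{-1}\mathbf x_j$. Suppose that a bound $\bar{\mathbf Q}\succeq\mu_0\mathbf I$ with $\mu_0>0$ is known. A sensor projects its estimate $\hat{\mathbf Q}$ onto $\{\mathbf Q\succeq\mu_0\mathbf I\}$ and solves the resulting system with right side $\hat{\mathbf q}$. Its error is at most $(\|\hat{\mathbf q}-\bar{\mathbf q}\|+\|\hat{\mathbf Q}-\bar{\mathbf Q}\|_F\|\hat{\mathbf s}\|)/\mu_0$.

## VI. Concluding Remarks

For locally designed linear algorithms on bounded-degree networks, the integral test (4) determines which convergence speeds are compatible with uniformly bounded error and power. Plain averaging is slightly too fast, and acceleration requires a power that grows as the gap shrinks. Time invariance lowers the best exponent to order $\lambda^2$, and finite order makes the requirements incompatible.

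Several questions remain. The filter (5) stores its whole input history, and the least memory needed over a finite horizon is unknown. We have not determined the optimal exponent for general MLE with messages of size $O(p)$, nor whether randomized coefficients can beat (4).

## Appendix

### A. Proof of Lemma 1

Pad $\mathbf A$ and the corresponding vectors with zeros so that $\mathbf A$ is square. In the bases of its singular value decomposition, (6)–(7) splits into $d$ scalar loops. Each has a gain $\phi\in[0,1]$ and uncorrelated noise samples of variance at most $\nu^2$. Squared norms add over the loops, so it suffices to treat one. Put $\rho=1-\phi^4$.

Without noise, $u_4$ is $\phi^4$ times the running sum of $u_0$. Hence $u_0(n)=\rho^nx$, which proves (a).

For $1\le i\le4$, the coefficients $\beta_m^{(i)}$ of $(1-z)^{-i/4}$ are positive and nonincreasing. For $\phi>0$, the rearrangement inequality gives

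$$|u_i(n)|=\phi^i\sum_{m=0}^n\beta_m^{(i)}\rho^{n-m}|x|\le\phi^i\sum_{m\ge0}\beta_m^{(i)}\rho^m|x|=|x|.$$

For $\phi=0$ these signals vanish.

Now consider the noise. Up to a sign and a delay, the transfer function from any $\xi_i$ to any $u_{i'}$ is

$$\frac{K\,(\phi K)^m}{1+z\phi^4K^4}=K(z)\,\frac{\phi^m(1-z)^{1-m/4}}{1-\rho z}$$

for some $m\in\{0,1,2,3\}$. In the unit disk, $\phi^4\le|1-\rho z|$ and $|1-z|\le|1-\rho z|+\phi^4\le2|1-\rho z|$. The modulus of the transfer function is therefore at most $2|K(z)|$.

Since $|K(e^{\mathrm i\omega})|^2=O(|\omega|^{-1/2})$ is integrable, Parseval's identity bounds the variance at every $n$ by $O(\nu^2)$. The signal and noise parts are uncorrelated, so (b) follows.

Averaging $M$ consecutive values multiplies the transfer function by a factor of modulus at most $\min\{1,\pi/(M|\omega|)\}$. Part (c) follows from

$$\int_0^\pi\omega^{-1/2}\min\{1,\pi/(M\omega)\}^2\,d\omega=O(M^{-1/2}).\qquad\square$$

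### B. Proof of Lemma 2

Put $\mathbf W=\mathbf I-\mathbf L$. We have $\mathbf V^T\mathbf U=\mathbf V^T\mathbf S$ and $\mathbf V^T\mathbf U^{-1}=2\mathbf W\mathbf V^T-\mathbf V^T\mathbf S$. Thus $\mathbf V^T(\mathbf U+\mathbf U^{-1})=2\mathbf W\mathbf V^T$. It follows that $\mathbf V^T\mathbf U^n\mathbf V$ obeys the Chebyshev recursion, with initial values $\mathbf I$ and $\mathbf W$.

On an eigenspace of $\mathbf L$ with eigenvalue $2\sin^2(\theta/2)$, this matrix therefore equals $\cos n\theta$. The spectral claims follow from

$$\Big|\frac1N\sum_{n<N}\cos n\theta\Big|\le\min\Big\{1,\frac1{N\sin(\theta/2)}\Big\}.$$

Each multiplication by $\mathbf U$ adds fresh noise of covariance at most $(\sigma^2/R)\mathbf I$. This noise reaches later register contents, and the output, through matrices of norm at most one. Summing fewer than $N$ such contributions proves the remaining claims. □

### C. Proof of Proposition 2

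*Duration.* We have $N_lR_l\le4^l/Q+2^l$. Interchanging the sums in (9) gives

$$\sum_l\tilde\psi_lN_lR_l\le4\sum_m\psi_m\left(4^m/Q+2^m\right).$$

For $m=2,3$, use $\psi_m\le\psi(1)$. For $m\ge4$, use $\psi_m\le\psi(\lambda)$ on $[32\cdot4^{-m},128\cdot4^{-m}]$. The right side is then at most a constant times the left side of (10). Choose $c_1$ so that it is at most $2^{-13}$. An epoch then needs at most $\sum_l8M_lN_lR_l\le T$ slots, as required.

*Exponent.* With ideal links, each stage multiplies $\mathbf y$ by a polynomial in $\mathbf L$ that fixes $\mathbf 1$ and has eigenvalues in $[0,1]$. Given $\lambda$, take the least $l\ge2$ with $8\cdot4^{-l}\le\lambda$. Then $\tilde\psi_l\ge\psi(\lambda)$.

On a network with gap at least $\lambda$, Lemmas 1(a) and 2 show that the epoch contracts $\mathbf 1^\perp$ by a factor of at most

$$e^{-M_l/256}\le2e^{-4\psi(\lambda)T}.$$

This also holds when $M_l=0$. The output of the epoch is used only at times $k<4T$, which gives (3).

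*Budget.* By Lemma 2, every stage satisfies the hypotheses of Lemma 1 with $\nu^2=Q\sigma^2$. By Lemma 1(c), stage $l$ increases $E\|\mathbf y\|^2$ by at most $C_0JQ\sigma^2M_l^{-1/2}$.

Now $\tilde\psi_l\ge\sqrt2\,\tilde\psi_{l+1}$, and $M_l\ge512\,\tilde\psi_lT$ whenever $M_l\ge1$. Summing from the last active scale gives

$$\sum_{l:\,M_l\ge1}M_l^{-1/2}\le\frac{\sqrt2}{1-2^{-1/4}}.$$

Thus $E\|\mathbf y\|^2\le\|\mathbf x\|^2+O(JQ\sigma^2)$ throughout. Lemmas 1(b) and 2 give a bound of the same form for the energy sent in each slot. □

### D. Proof of Proposition 3

We first record a variant of Carleman's resolvent inequality. Write $\gamma_i(\mathbf B)$ for the singular values of $\mathbf B$ in decreasing order.

*Lemma 3:* *If $\mathbf B$ is nilpotent, then*

$$\|(\mathbf I-\mathbf B)^{-1}\|\le(1+\|\mathbf B\|)^3\prod_i\left(1+\gamma_i(\mathbf B)^4\right).$$

*Proof:* Write $(\mathbf I-\mathbf B)^{-1}=(\mathbf I+\mathbf B+\mathbf B^2+\mathbf B^3)(\mathbf I-\mathbf B^4)^{-1}$. Since $\det(\mathbf I-\mathbf B^4)=1$, the norm of the last factor is the product of all singular values of $\mathbf I-\mathbf B^4$ except the smallest. This is at most $\prod_i(1+\gamma_i(\mathbf B^4))$.

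Horn's inequalities state that $\prod_{i\le m}\gamma_i(\mathbf B^4)\le\prod_{i\le m}\gamma_i(\mathbf B)^4$ for every $m$. Since $t\mapsto\ln(1+e^t)$ is increasing and convex, they imply $\prod_i(1+\gamma_i(\mathbf B^4))\le\prod_i(1+\gamma_i(\mathbf B)^4)$ [9, Sec. 3.3]. □

**Step 1: Covers.** We use the fact that local rules cannot distinguish a network from its covers, as in [2]. Fix a connected cubic graph $\mathcal G_0$ of girth greater than $2r+1$, with $J_0$ sensors and an admissible labeling. Choose and orient three links $a,b,b'$ outside a spanning tree. Let $\Gamma$ be the free group on these three letters.

Given an action of $\Gamma$ on a set $\Omega$, form $\mathcal G_\Omega$ by taking one copy, or *sheet*, of $\mathcal G_0$ for each $\omega\in\Omega$. Reconnect each link $e\in\{a,b,b'\}$ so that it runs from its tail in sheet $\omega$ to its head in sheet $e\omega$. The labeled $r$-hop neighborhoods are unchanged. By (a2), all copies of a sensor use the same coefficients.

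More generally, let $\pi$ be any linear representation of $\Gamma$. Run the noise-free algorithm on $\mathcal G_0$ with vector-valued signals. Multiply a message by $\pi(e)$ when it crosses $e\in\{a,b,b'\}$ forward, and by $\pi(e)^{-1}$ when it crosses backward. If every sensor has the datum $\mathbf v$, the estimate of sensor 1 at time $k$ is

$$\sum_{g\in\Gamma}\kappa_k(g)\,\pi(g)\mathbf v.\tag{14}$$

By induction on $k$, the coefficients $\kappa_k(g)$ are finitely supported and independent of $\pi$. For the permutation representation on $\Omega$, this execution is the algorithm on $\mathcal G_\Omega$.

Let $|g|_a$ count the letters $a^{\pm1}$ in the reduced word $g$, and define

$$h_k(\theta)=\sum_g\kappa_k(g)(\cos\theta)^{|g|_a},\qquad\theta\in\mathbb C.\tag{15}$$

Then $h_k(0)$ is the estimate of sensor 1 on $\mathcal G_0$ for $\mathbf x=\mathbf 1$. We will choose $\lambda_0$ below the gap of $\mathcal G_0$. If $\psi(\lambda_0)=0$ there is nothing to prove, so we may assume that $h_k(0)\to1$.

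**Step 2: Decay on the real axis.** There is a sequence of finite $\Gamma$-sets $\Omega$, with $|\Omega|\to\infty$, having two properties:

- (p1) The 4-regular graphs generated by $b$ and $b'$ have spectral gaps bounded away from zero.
- (p2) Each $g\ne1$ fixes only $o(|\Omega|)$ points.

To see this, let the generators act by independent uniform permutations. Friedman's theorem [8] states that the second adjacency eigenvalue in (p1) is at most $2\sqrt3+\epsilon$ with probability tending to one, for each $\epsilon>0$. For (p2), expose the path of a reduced word of length $m$ one step at a time. It revisits a point with probability $O(m^2/|\Omega|)$. Markov's inequality and a diagonal choice give the sequence.

Fix $0<\tau\le1/3$ and $\theta\in[\tau,2\tau]$. Draw independent signs $\epsilon_\omega$ with mean $\cos\theta$. Let $\Gamma$ act on $\tilde\Omega=\Omega\times\{\pm1\}$ by

$$a(\omega,t)=(a\omega,\epsilon_\omega t),\qquad b(\omega,t)=(b\omega,t),\qquad b'(\omega,t)=(b'\omega,t).$$

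Let $\pi$ be the permutation representation, and let $\mathbf v(\omega,t)=t$. If $q$ is the fraction of negative signs, then $\|\pi(a)\mathbf v-\mathbf v\|^2=4q\|\mathbf v\|^2$.

We claim that the gap of $\mathcal G_{\tilde\Omega}$ is at least a constant times $q$. Take a zero-mean vector $\mathbf y$ on this graph, let $\mathcal E=\mathbf y^T\mathbf L\mathbf y$, and let $\bar{\mathbf y}$ list its sheet averages. Each sheet contains a spanning tree of $\mathcal G_0$. Hence $\mathbf y$ differs from its sheet averages by $O(\sqrt{\mathcal E})$ in norm, and $\|\pi(e)\bar{\mathbf y}-\bar{\mathbf y}\|=O(\sqrt{\mathcal E})$ for $e=a,b,b'$.

Write $\bar{\mathbf y}=\zeta\mathbf v+\mathbf y_0$, where $\mathbf y_0$ sums to zero on each half of $\tilde\Omega$. Since $b$ and $b'$ fix $\mathbf v$, (p1) gives $\|\mathbf y_0\|=O(\sqrt{\mathcal E})$. The bound for $e=a$ then gives $\sqrt q\,\|\zeta\mathbf v\|=O(\sqrt{\mathcal E})$. Thus $q\|\mathbf y\|^2=O(\mathcal E)$, as claimed.

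Since $q\to\sin^2(\theta/2)$ in probability, the gap is at least $c_0\tau^2$ with probability tending to one. Here $c_0>0$ depends only on $\Delta$ and $r$. Decrease it so that $\lambda_0:=c_0/9$ is below the gap of $\mathcal G_0$.

Give every sensor in sheet $(\omega,t)$ the datum $t$. The average is zero. By (3) and (14), the random variable

$$Z=\sum_g\kappa_k(g)\,\frac{\mathbf v^T\pi(g)\mathbf v}{\|\mathbf v\|^2}$$

satisfies $|Z|\le\sqrt{J_0}\,C(c_0\tau^2)e^{-\psi(c_0\tau^2)k}$ whenever the gap bound holds. In all cases $|Z|\le\sum_g|\kappa_k(g)|$.

The ratio in $Z$ is the average, over starting points, of the product of the signs met along the path of $g$. By (p2), all but a vanishing fraction of these paths are self-avoiding. Hence $E[Z]\to h_k(\theta)$ as $|\Omega|\to\infty$ with $k$ fixed. We conclude that

$$|h_k(\theta)|\le\sqrt{J_0}\,C(c_0\tau^2)\,e^{-\psi(c_0\tau^2)k},\qquad\theta\in[\tau,2\tau].\tag{16}$$

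**Step 3: A feedback representation.** We use a version of the Pytlik–Szwarc deformation [15]. Consider the complex vector space with basis $\{\mathbf e\}\cup\{\boldsymbol\delta_g:g\in\Gamma\}$. Let $\pi_0(g)$ fix $\mathbf e$ and send $\boldsymbol\delta_{g'}$ to $\boldsymbol\delta_{gg'}$. Let $\mathbf R_\theta$ act by

$$\mathbf e\mapsto\cos\theta\,\mathbf e+\sin\theta\,\boldsymbol\delta_1,\qquad\boldsymbol\delta_1\mapsto-\sin\theta\,\mathbf e+\cos\theta\,\boldsymbol\delta_1,$$

and fix the other basis vectors. Set $\pi_\theta(a)=\pi_0(a)\mathbf R_\theta$, and let $\pi_\theta$ agree with $\pi_0$ on $b$ and $b'$.

For a letter $e$, meaning a generator or its inverse, let $\mathcal H_e$ be the span of the $\boldsymbol\delta_g$ whose reduced word begins with $e$. Include $\boldsymbol\delta_1$ in $\mathcal H_{a^{-1}}$. The definitions give

$$\pi_\theta(e)\mathbf e\in(\cos\theta)^{|e|_a}\mathbf e+\mathcal H_e,\qquad\pi_\theta(e)\mathcal H_{e'}\subseteq\mathcal H_e\quad(e'\ne e^{-1}).$$

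By induction on word length, the $\mathbf e$-coordinate of $\pi_\theta(g)\mathbf e$ is $(\cos\theta)^{|g|_a}$. Thus $h_k(\theta)$ is the $\mathbf e$-coordinate of (14) for $\pi=\pi_\theta$ and $\mathbf v=\mathbf e$.

At $\theta=0$, this execution consists of $\mathcal G_0$ with data $\mathbf 1$ and, separately, the infinite cover $\mathcal G_\Gamma$ with zero data. For other $\theta$, the only change is that the messages on two links are mixed, by $\mathbf R_\theta$ in the forward direction and by $\mathbf R_{-\theta}$ in the backward direction. These links are $a$ in $\mathcal G_0$ and the copy of $a$ that leaves sheet $1$ in $\mathcal G_\Gamma$.

We regard the mixing as an additive disturbance. Let $\mathbf t$ list the scalars sent on these two links, in both directions, before slot $k$. Let $\boldsymbol\eta$ list the disturbances added to them. By linearity,

$$\mathbf t=\mathbf t_0+\mathbf G\boldsymbol\eta,\qquad s_1(k)=h_k(0)+\mathbf f^T\boldsymbol\eta,$$

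where $s_1(k)$ is the estimate in $\mathcal G_0$. By causality, $\mathbf G$ is strictly block lower triangular in time.

The mixing amounts to $\boldsymbol\eta=\boldsymbol\Theta\mathbf t$. Here $\boldsymbol\Theta$ acts within each slot, and $\|\boldsymbol\Theta\|\le e^{|\theta|}-1\le2|\theta|$ for $|\theta|\le1$. Hence $\mathbf G\boldsymbol\Theta$ is nilpotent, and

$$h_k(\theta)=h_k(0)+\mathbf f^T\boldsymbol\Theta(\mathbf I-\mathbf G\boldsymbol\Theta)^{-1}\mathbf t_0.\tag{17}$$

**Step 4: Growth in the complex plane.** The budget on $\mathcal G_0$ gives $\|\mathbf f\|^2\le J_0P$ and $\|\mathbf t_0\|^2\le kJ_0P$.

The matrix $\mathbf G$ is a direct sum of two parts, one for each network. Taking $\mathbf x=\mathbf 0$ in (2) and summing over slots shows that the part for $\mathcal G_0$ has squared Frobenius norm at most $kJ_0P$.

The part for $\mathcal G_\Gamma$ depends only on the sheets within distance $k+1$ of sheet $1$. By (p2), the same matrix describes all but $o(|\Omega|)$ copies of $a$ in the finite network $\mathcal G_\Omega$. Apply (2) to that network, divide by $|\Omega|$, and pass to the limit. This gives the same bound for the second part. Therefore

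$$\sum_i\gamma_i(\mathbf G)^2\le2kJ_0P.\tag{18}$$

Define

$$\Psi_k(\tau)=\frac1k\sum_i\ln\left(1+(6\tau\gamma_i(\mathbf G))^4\right).$$

Since $\gamma_i(\mathbf G\boldsymbol\Theta)\le2|\theta|\gamma_i(\mathbf G)$, Lemma 3 and (17) give

$$\ln|h_k(\theta)|\le k\Psi_k(\tau)+O(\ln k),\qquad|\theta|\le3\tau.\tag{19}$$

Moreover, $\int_0^\infty\ln(1+\gamma^4\tau^4)\tau^{-3}d\tau=\pi\gamma^2/2$. By (18),

$$\int_0^\infty\Psi_k(\tau)\,\tau^{-3}d\tau\le36\pi J_0P.\tag{20}$$

**Step 5: Comparison.** Let $\omega_0\in(0,1)$ be the harmonic measure of the slit $[\tau,2\tau]$, seen from $0$, in the slit disk of radius $3\tau$. By scaling, it does not depend on $\tau$. The two-constants theorem [18, Sec. 4.3] states that

$$\ln|h_k(0)|\le\omega_0\max_{\theta\in[\tau,2\tau]}\ln|h_k(\theta)|+(1-\omega_0)\max_{|\theta|=3\tau}\ln|h_k(\theta)|.$$

Insert (16) and (19), divide by $k$, and use $h_k(0)\to1$. This gives

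$$\omega_0\,\psi(c_0\tau^2)\le\liminf_{k\to\infty}\Psi_k(\tau).$$

Integrate against $\tau^{-3}d\tau$ on $(0,1/3]$, and apply Fatou's lemma and (20). The substitution $\lambda=c_0\tau^2$ yields (11) with $C_2=72\pi J_0/(c_0\omega_0)$. □

### E. Proof of Proposition 4

Choose a link of the given ring. Multiply messages crossing it by $w\in\mathbb C\setminus\{0\}$ in one direction and by $w^{-1}$ in the other. Let $h_n(w)$ be the noise-free estimate of sensor 1 after $n$ iterations, with data $\mathbf 1$. Then $h_n(1)\to1$.

If $w^m=1$ and $w\ne1$, this execution is a zero-mean Fourier mode of the algorithm on the $m$-fold cover. That cover is a ring with gap $\lambda_m\asymp m^{-2}$. Hence $h_n(w)\to0$, and under the hypothesis of (b),

$$h_n(w)=O\big(e^{-\psi(\lambda_m)n}\big).\tag{21}$$

Group the scalars sent on the chosen link by iteration. As in (17), the generating function $H(z,w)=\sum_nh_n(w)z^n$ satisfies

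$$H(z,w)=H(z,1)+\mathbf f(z)^T\boldsymbol\Theta\,(\mathbf I-\mathbf G(z)\boldsymbol\Theta)^{-1}\mathbf t_0(z).\tag{22}$$

Here $\boldsymbol\Theta$ is diagonal with entries $w^{\pm1}-1$, and $\mathbf G(0)\boldsymbol\Theta$ is nilpotent. By the boundedness hypothesis, $\mathbf f$ and $\mathbf G$ have square-summable coefficients, and $\mathbf t_0$ has bounded coefficients.

*Part (a).* If the algorithm has finite order, then $\mathbf f$ and $\mathbf G$ are rational. Their square-summable coefficients are then absolutely summable. A Neumann series in (22) gives $\sup_n|h_n(w)-h_n(1)|=O(|w-1|)$. Taking $w=e^{2\pi\mathrm i/m}$ with $m$ large gives a contradiction.

*Part (b).* We first continue $H$ beyond the unit disk. By (22), $H=A(w)/B(w)$ for polynomials $A,B$ of some degree at most $d$, whose coefficients are analytic in $|z|<1$. For each fixed $w\ne0$, $B(w)$ is not the zero function.

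Choose $2d+1$ distinct roots of unity $w_i\ne1$. By (21), the functions $H(\cdot,w_i)$ are analytic in a common disk of radius greater than one. Over the field of meromorphic functions on this disk, the $2d+1$ linear equations

$$A'(w_i)=H(\cdot,w_i)B'(w_i)$$

have a nonzero solution in polynomials $A',B'$ of degree at most $d$. Necessarily $B'\ne0$. The polynomial $A'B-AB'$ has degree at most $2d$ and has $2d+1$ roots, so it vanishes. Thus $H=A'/B'$ extends meromorphically to the larger disk.

Put $w=e^{\mathrm i\theta}$. Near $(z,\theta)=(1,0)$, write $H$ as a quotient of coprime holomorphic germs with denominator $D$. The line $\theta=0$ is not contained in the polar set, because $H$ is holomorphic near $(0,0)$. Hence $D(\cdot,0)\not\equiv0$. Also $D(1,0)=0$, because $h_n(1)\to1$ makes $H(z,1)$ unbounded as $z\uparrow1$.

By Weierstrass preparation, $D(\cdot,\theta)$ has zeros $z_1(\theta),\ldots,z_{d'}(\theta)$ tending to $1$, with $d'\ge1$, and

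$$u(\theta)=\sum_i\ln z_i(\theta)$$

is holomorphic near zero. Coprime germs in two variables have at most an isolated common zero. Thus, for small $\theta\ne0$, every $z_i(\theta)$ is a pole of $H(\cdot,e^{\mathrm i\theta})$.

If $|z_i(\theta)|<1$, then (22) forces $\|\mathbf G(z_i)\|\,\|\boldsymbol\Theta\|\ge1$. Square summability gives $\|\mathbf G(z)\|=o((1-|z|)^{-1/2})$ as $|z|\to1$, and so $1-|z_i(\theta)|=o(|\theta|^2)$. Consequently $\operatorname{Re}u(\theta)\ge-o(|\theta|^2)$ for complex $\theta$. This excludes a leading Taylor term of degree one or two, so $u(\theta)=O(\theta^3)$.

For $\theta=\pm2\pi/m$, (21) shows that every pole has modulus at least $e^{\psi(\lambda_m)}$. Adding the two resulting inequalities cancels the cubic term:

$$2d'\psi(\lambda_m)\le\operatorname{Re}\big[u(2\pi/m)+u(-2\pi/m)\big]=O(m^{-4}).$$

Since $\psi$ is nondecreasing and $\lambda_m\asymp m^{-2}$, we obtain $\psi(\lambda)=O(\lambda^2)$. □

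### F. Proof of Proposition 5

Constants here may depend on the network and the likelihoods. Put $\mathbf M=(\mathbf A^T\mathbf A)^2=\mathbf L^2/4$, and let $\boldsymbol\Pi$ project onto the range of $\mathbf L$. Define

$$\mathbf e=\mathbf u_0-\mathbf s^*,\qquad\mathbf w=\boldsymbol\Pi\mathbf u_4+\nabla f(\mathbf s^*),\qquad\mathbf g=\nabla f(\mathbf u_0)-\nabla f(\mathbf s^*)+\mathbf L\mathbf e.$$

By optimality of $\hat{\mathbf s}$, the vector $\mathbf w$ lies in the range of $\mathbf L$.

*Reduction to a perturbed iteration.* From (6),

$$\mathbf u_4=\mathcal K^4\mathbf M\mathbf u_0+\mathcal K^4\mathbf A^T\mathbf A\mathbf A^T\boldsymbol\xi_1+\mathcal K^3\mathbf A^T\mathbf A\boldsymbol\xi_2+\mathcal K^2\mathbf A^T\boldsymbol\xi_3+\mathcal K\boldsymbol\xi_4.$$

Thus $(\mathbf I-\boldsymbol\Pi)\mathbf u_4=\mathcal K(\mathbf I-\boldsymbol\Pi)\boldsymbol\xi_4$ has second moment $O(\sigma^2)$, uniformly in $n$. The filters $(1-z)^{m/4}$, $0\le m\le3$, have absolutely summable coefficients. Taking differences and using (12) therefore gives

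$$\mathbf e^+=\mathbf e-\alpha(\mathbf g+\mathbf w)+\mathbf d_1,\qquad\mathbf w^+=\mathbf w+\mathbf M\mathbf e^++\mathbf d_2.\tag{23}$$

Here $+$ denotes the next iteration, $\mathbf d_2$ lies in the range of $\mathbf L$, and both disturbances have second moments $O(\sigma^2)$.

*Restricted strong monotonicity.* Let $D(\mathbf y)=f(\mathbf s^*+\mathbf y)-f(\mathbf s^*)-\nabla f(\mathbf s^*)^T\mathbf y$. This function is convex and nonnegative, and $\mathbf g^T\mathbf e\ge D(\mathbf e)+\mathbf e^T\mathbf L\mathbf e$. With $\bar{\mathbf e}=\mathbf e-\boldsymbol\Pi\mathbf e$, (a3) and (a4) give

$$\frac\mu{2J}\|\bar{\mathbf e}\|^2\le2D(\bar{\mathbf e}/2)\le D(\mathbf e)+D(-\boldsymbol\Pi\mathbf e)\le D(\mathbf e)+\frac\ell2\|\boldsymbol\Pi\mathbf e\|^2.$$

By connectivity, $\mathbf g^T\mathbf e\ge\mu'\|\mathbf e\|^2$ for some $\mu'>0$. We also have $\mathbf g^T\mathbf e\ge\mathbf e^T\mathbf M\mathbf e$ and, by cocoercivity, $\|\mathbf g\|^2\le(\ell+1)\mathbf g^T\mathbf e$.

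*Contraction.* Following the primal–dual analysis in [1], use the positive definite form

$$\mathcal V=\mathbf e^T(\mathbf I-\alpha\mathbf M)\mathbf e+\alpha\mathbf w^T\mathbf M^\dagger\mathbf w,$$

where $\dagger$ denotes the pseudoinverse. Without disturbances, (23) gives

$$\begin{aligned}\mathcal V^+&=\|\mathbf e-\alpha\mathbf g\|^2-\alpha^2\|\mathbf w\|^2+\alpha\mathbf w^T\mathbf M^\dagger\mathbf w\\&\le\|\mathbf e\|^2-\tfrac32\alpha\,\mathbf g^T\mathbf e-\alpha^2\|\mathbf w\|^2+\alpha\mathbf w^T\mathbf M^\dagger\mathbf w\\&\le\mathcal V-\tfrac12\alpha\mu'\|\mathbf e\|^2-\alpha^2\|\mathbf w\|^2\le\varrho^2\mathcal V\end{aligned}$$

for some $\varrho<1$. With disturbances, Minkowski's inequality gives $\sqrt{E\mathcal V^+}\le\varrho\sqrt{E\mathcal V}+O(\sigma)$. Since $\mathbf w(0)$ equals $\mathbf M\mathbf e(0)+\nabla f(\mathbf s^*)$ plus a noise term of second moment $O(\sigma^2)$, (13) follows. For the BLUE the recursion is affine, so its mean is the noise-free trajectory.

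*Transmit power.* We have shown that $\mathbf u_0$ and $\mathbf u_4$ have bounded second moments. Suppose that $\mathbf u_i$ does, for some $i\in\{4,3,2\}$. Then so does $\mathbf A_i\mathbf u_{i-1}=\mathcal K^{-1}\mathbf u_i-\boldsymbol\xi_i$, because $\mathcal K^{-1}$ has absolutely summable coefficients. This controls the component of $\mathbf u_{i-1}$ orthogonal to the null space of $\mathbf A_i$.

Since $\mathbf A_{i-1}=\mathbf A_i^T$, the component in that null space is $\mathcal K$ applied to a projection of $\boldsymbol\xi_{i-1}$. It has bounded variance as well. By descending induction, all transmitted signals have bounded second moments. □

## References

[1] S. A. Alghunaim and A. H. Sayed, "Linear convergence of primal–dual gradient methods and their performance in distributed optimization," *Automatica*, vol. 117, 2020.

[2] D. Angluin, "Local and global properties in networks of processors," in *Proc. ACM Symp. Theory Comput.*, 1980.

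[3] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, no. 9, 2012.

[4] Y. Cao, Y. Li, W. Ren, and Y. Chen, "Distributed coordination of networked fractional-order systems," *IEEE Trans. Syst., Man, Cybern. B*, vol. 40, no. 2, 2010.

[5] Z. Chen, N. Michelusi, T. Charalambous, and K. Huang, "Distributed consensus, optimization, and learning under communication constraints," arXiv:2611.06524, 2026.

[6] T. Erseghe, D. Zennaro, E. Dall'Anese, and L. Vangelista, "Fast consensus by the alternating direction multipliers method," *IEEE Trans. Signal Process.*, vol. 59, no. 11, 2011.

[7] H. Fichtenberger, M. Henzinger, and J. Upadhyay, "Constant matters: Fine-grained error bound on differentially private continual observation," in *Proc. Int. Conf. Mach. Learn.*, 2023.

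[8] J. Friedman, "A proof of Alon's second eigenvalue conjecture and related problems," *Mem. Amer. Math. Soc.*, vol. 195, no. 910, 2008.

[9] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge, U.K.: Cambridge Univ. Press, 1991.

[10] J. R. M. Hosking, "Fractional differencing," *Biometrika*, vol. 68, no. 1, 1981.

[11] K. G. Ivanov and V. Totik, "Fast decreasing polynomials," *Constr. Approx.*, vol. 6, 1990.

[12] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise," *IEEE Trans. Signal Process.*, vol. 57, no. 1, 2009.

[13] H. Mohammadi, M. Razaviyayn, and M. R. Jovanović, "Robustness of accelerated first-order algorithms for strongly convex optimization problems," *IEEE Trans. Autom. Control*, vol. 66, no. 6, 2021.

[14] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Syst. Control Lett.*, vol. 53, 2004.

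[15] T. Pytlik and R. Szwarc, "An analytic family of uniformly bounded representations of free groups," *Acta Math.*, vol. 157, 1986.

[16] R. Rajagopal and M. J. Wainwright, "Network-based consensus averaging with general noisy channels," *IEEE Trans. Signal Process.*, vol. 59, no. 1, 2011.

[17] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," in *Proc. ACM Symp. Theory Comput.*, 1994.

[18] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995.

[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. Int. Conf. Mach. Learn.*, 2017.

[20] I. D. Schizas, A. Ribeiro, and G. B. Giannakis, "Consensus in *ad hoc* WSNs with noisy links—Part I: Distributed estimation of deterministic signals," *IEEE Trans. Signal Process.*, vol. 56, no. 1, 2008.

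[21] M. Szegedy, "Quantum speed-up of Markov chain based algorithms," in *Proc. IEEE Symp. Found. Comput. Sci.*, 2004.

[22] J. Wang and N. Elia, "Distributed averaging algorithms resilient to communication noise and dropouts," *IEEE Trans. Signal Process.*, vol. 61, no. 9, 2013.

[23] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[24] L. Xiao, S. Boyd, and S. Lall, "A scheme for robust distributed sensor fusion based on average consensus," in *Proc. Int. Symp. Inf. Process. Sensor Netw.*, 2005.
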